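# A SHORT PROOF OF THE CONVERGENCE OF SMOTE-GENERATED SAMPLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Synthetic Minority Over-sampling Technique (SMOTE) enlarges a minority class by interpolating between neighboring observations. Kamalov showed that, for a left-bounded variable $X$ and fixed $k$, the expected gap between the $k$-th and $(k+1)$-th order statistics tends to zero. Consequently, the synthetic point generated from the $k$-th order statistic approaches it in mean. We prove this theorem in a few lines, using only the deletion of a random observation and the divergence of the harmonic series. We also give a short proof of the companion theorem that the expectation of a synthetic point tends to $\mathbb E[X]$. Neither proof requires a density or a finite variance.

*2020 Mathematics Subject Classification.* Primary 62G30; Secondary 62D05.

*Key words and phrases.* SMOTE, order statistics, spacings, convergence in mean.

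## 1. Introduction

A classifier trained on data with a rare class tends to neglect that class. SMOTE [2] counters this by placing artificial observations between minority points and their near neighbors. It is natural to ask how closely these artificial points follow the data when the sample size $n$ is large.

Kamalov [7] answered this question for a real random variable $X$ with finite mean. We give simpler proofs of both principal results of that paper.

1. **Convergence at a fixed order statistic** [7, Theorem 3.3, Corollaries 3.4 and 3.5]. Let $X$ be left-bounded, let $X_{k:n}$ be the $k$-th order statistic, and let $Z_{m,k}$ be generated between $X_{k:n}$ and its $m$-th nearest neighbor. For fixed $k$ and $m$,
$$\lim_{n\to\infty}\mathbb E[X_{k+m:n}-X_{k:n}]=0,\qquad \lim_{n\to\infty}\mathbb E|Z_{m,k}-X_{k:n}|=0.$$

2. **Convergence of the expected value** [7, Theorem 3.7]. If $Z_m$ is generated from a uniformly chosen observation, then, with no condition on the support,
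$$\lim_{n\to\infty}\mathbb E[Z_m]=\mathbb E[X].$$

The first result is the harder one in [7], and our idea for it is as follows. The $n$-th observation lowers the expected $k$-th order statistic by exactly $k/n$ times the expected gap above it. If that gap had a positive limit, these decreases would add up to infinity, which is impossible for a left-bounded variable.

## 2. SMOTE

This section fixes the notation and compares our argument with earlier ones.

### 2.1. The algorithm

Let $X_1,X_2,\ldots$ be independent copies of a real random variable $X$, and let $X_{1:n}\le\cdots\le X_{n:n}$ be the first $n$ of them in increasing order. Repeated values count as separate observations, and all ties are broken by index. As in [7, Equation 3.2], we assume $\mathbb E|X|<\infty$, except in Remark 3.4. The order statistics are then integrable, since $|X_{k:n}|\le\sum_{i\le n}|X_i|$.

Fix $m\ge1$ and let $n>m$. We study the same version of SMOTE as [7].

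> **Algorithm 1.** SMOTE with neighbor rank $m$
>
> 1. Draw $J$ uniformly from $\{1,\ldots,n\}$ and $\theta$ uniformly from $(0,1)$, independently of each other and of the sample.
> 2. For each $k$, let $Y_k$ be the $m$-th closest to $X_{k:n}$ among the other $n-1$ observations, and put $Z_{m,k}=X_{k:n}+\theta(Y_k-X_{k:n})$.
> 3. Return $Z_m=Z_{m,J}$.

The variable $Z_{m,k}$ is written $Z_m|X_{(k)}$ in [7]. With $D_k=|Y_k-X_{k:n}|$, we have
$$\mathbb E|Z_{m,k}-X_{k:n}|=\tfrac12\,\mathbb E[D_k]. \tag{2.1}$$
If $k\le n-m$, the $m$ observations $X_{k+1:n},\ldots,X_{k+m:n}$ all lie within $X_{k+m:n}-X_{k:n}$ of $X_{k:n}$. Hence
$$D_k\le X_{k+m:n}-X_{k:n}. \tag{2.2}$$

### 2.2. Earlier work on the convergence of SMOTE

The proof of the first result in [7] starts from an integral formula for the expected gap, taken from [11]. It maximizes the integrand and splits the integral along a compact set on which the density is bounded below. The two parts are then estimated by binomial asymptotics and a Beta integral. None of these steps is needed here.

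Sakho, Malherbe and Scornet [10] prove convergence in distribution and conditional convergence in probability in $\mathbb R^d$, working with densities of bounded support. Kamalov, Sulieman and Pedrycz [8] obtain convergence in probability on the line from binomial estimates. They treat convergence in mean under compact support, using uniform spacings and uniform continuity of the quantile function.

The shortest other route we know comes from nearest neighbor theory. In work on covariate shift, Reygner and Touboul [9, Theorem 3.3 and its proof] show that the expected distance from an independent integrable point of the support to its nearest sample points tends to zero. Both results can be deduced by taking that point to be the left endpoint of the support or a copy of $X$. Their argument applies in $\mathbb R^d$ and to growing ranks. It combines an almost sure convergence lemma going back to Cover and Hart [4], dominated convergence, and a division of the sample into blocks. Our proof of the first result needs none of these tools, and it never has to identify the limit of the order statistics.

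Our ingredients are classical. Lemma 3.1 is the standard recurrence for moments of order statistics [3], [6, Section 3.4]. Its proof by deletion is also known; see [5, 6]. The reduction of the second result to the sample range follows the idea of [7]. There, upper and lower bounds are computed separately, and the range is controlled by an inequality from [1] that requires a finite variance. Our contribution is the deduction of the first result from the recurrence, together with a shorter treatment of the second.

## 3. Main results

Write $\mu_{k,n}=\mathbb E[X_{k:n}]$. We first record the effect of removing one observation.

**Lemma 3.1.** *For $1\le k<n$,*
$$\mu_{k,n-1}-\mu_{k,n}=\frac kn\,(\mu_{k+1,n}-\mu_{k,n}).$$

*Proof.* Delete one of $X_1,\ldots,X_n$, chosen uniformly and independently of their values. What remains is a sample of size $n-1$. Given the values, the deleted observation is among the $k$ smallest with probability $k/n$. In that case the $k$-th smallest survivor is $X_{k+1:n}$, and otherwise it is $X_{k:n}$. Thus $\mu_{k,n-1}=\frac kn\mu_{k+1,n}+\left(1-\frac kn\right)\mu_{k,n}$. □

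The main theorem follows by summing this identity.

**Theorem 3.2.** *Suppose that $X\ge L$ almost surely for some real $L$. Then, for fixed $k,m\ge1$,*
$$\lim_{n\to\infty}\mathbb E[X_{k+m:n}-X_{k:n}]=0.$$

*Proof.* A new observation cannot increase the $j$-th smallest value. So, for each $j$, the sequence $\mu_{j,n}\ge L$ is nonincreasing in $n$ and has a finite limit. Hence $\mu_{k+1,n}-\mu_{k,n}$ converges to some $c\ge0$. By Lemma 3.1, for every $N>k$,
$$\sum_{n=k+1}^{N}\frac kn\,(\mu_{k+1,n}-\mu_{k,n})=\mu_{k,k}-\mu_{k,N}\le\mu_{k,k}-L. \tag{3.1}$$
Since $\sum 1/n$ diverges, $c=0$. This is the case $m=1$, and the general case is a sum of $m$ such gaps. □

**Corollary 3.3.** *Under the hypotheses of Theorem 3.2, $\lim_{n\to\infty}\mathbb E|Z_{m,k}-X_{k:n}|=0$.*

*Proof.* For $n\ge k+m$, Equations 2.1 and 2.2 bound this expectation by $\frac12\mathbb E[X_{k+m:n}-X_{k:n}]$. □

By Jensen's inequality, the corollary also holds with $\mathbb E[Z_{m,k}\mid X_{k:n}]$ in place of $Z_{m,k}$.

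Lemma 3.1 also explains the counterexample in [7], where $\mathbb P(X\le x)=e^x$ for $x\le0$ and the expected gap equals $1/k$ for all $n>k$. There $\mu_{k,n}$ falls by exactly $1/n$ at step $n$, and no lower bound stops it. The rank $k$ is fixed, as in [7]. The convergence cannot be uniform in $k$ in general, since the top gap of a standard exponential sample has mean $1$.

The following remark is not used elsewhere. It deals with the finite mean, which is assumed in the proof of [7, Theorem 3.3] but omitted from its statement.

**Remark 3.4.** For any left-bounded $X$, with no moment assumption, $\mathbb E[X_{k+1:n}-X_{k:n}]$ either tends to zero or is infinite for every $n>k$.

To see this, fix $N>k$, choose $b$ with $\mathbb P(X\le b)>0$, and let $M=\min(X_{k+1},\ldots,X_N)$. We always have $X_{k+1:N}\ge M$, and $X_{k:N}\le b$ when $X_1,\ldots,X_k\le b$. By independence,
$$\mathbb E[X_{k+1:N}-X_{k:N}]\ge \mathbb P(X\le b)^k\,\mathbb E[(M-b)^+]. \tag{3.2}$$
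If the left side is finite, then $M$ is integrable. A sample of size $n\ge n_0=(k+1)(N-k)$ contains $k+1$ disjoint blocks of size $N-k$, and $X_{k+1:n}$ is at most the largest of their minima. Thus $\mu_{k,n}$ and $\mu_{k+1,n}$ are finite for $n\ge n_0$. The proof of Theorem 3.2 for $m=1$ now applies, with the sum in Equation 3.1 started at $n_0+1$.

The infinite case does occur. If $\mathbb P(X>x)=1/\log x$ for $x\ge e$, the right side of Equation 3.2 is infinite for every $N$. The integrability condition on a minimum and this example both appear in [9, Assumption 3.2 and Remark 3.4].

We turn to the second result, which needs no lower bound on $X$. It rests on a deterministic inequality.

**Lemma 3.5.** *Let $R=X_{n:n}-X_{1:n}$. Then $\sum_{k=1}^nD_k\le 2mR$.*

*Proof.* Each of the last $m$ terms is at most $R$. By Equation 2.2, the others add up to at most
$$\sum_{k=1}^{n-m}(X_{k+m:n}-X_{k:n})=\sum_{j=1}^{m}(X_{n-m+j:n}-X_{j:n})\le mR. \qquad\square$$

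**Theorem 3.6.** *For every integrable $X$ and fixed $m\ge1$,*
$$\lim_{n\to\infty}\mathbb E|Z_m-X_{J:n}|=0\qquad\text{and}\qquad\lim_{n\to\infty}\mathbb E[Z_m]=\mathbb E[X].$$

*Proof.* The usual truncation bound gives
$$R\le2\max_{i\le n}|X_i|\le 2\sqrt n+2\sum_{i=1}^n(|X_i|-\sqrt n)^+.$$
By Equation 2.1 and Lemma 3.5,
$$\mathbb E|Z_m-X_{J:n}|=\frac1{2n}\sum_{k=1}^n\mathbb E[D_k]\le\frac mn\,\mathbb E[R]\le\frac{2m}{\sqrt n}+2m\,\mathbb E\big[(|X|-\sqrt n)^+\big].$$
The right side tends to zero because $X$ is integrable. The second limit follows, since $\mathbb E[X_{J:n}]=\frac1n\mathbb E[X_1+\cdots+X_n]=\mathbb E[X]$. □

## 4. Conclusion

Both convergence results of [7] reduce to telescoping sums. Summing over the sample size shows that the expected gap at a fixed rank vanishes. Summing over the rank shows that a synthetic point is close in mean to the observation that generated it, without the compact support assumed in [8].

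The proofs also show how little is required of the sample. Theorem 3.2 and Corollary 3.3 use only that the sequence $X_1,X_2,\ldots$ is exchangeable, and Theorem 3.6 uses only that its terms have a common distribution. Like those of [7], our arguments depend on the ordering of the real line. In higher dimensions, the nearest neighbor methods of [9, 10] remain the appropriate tools.
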